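# A Sharp Essential-Spectrum Criterion for Anti-Periodic Solutions of Gradient Systems and Hemivariational Inequalities with Even Nonconvex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the $T$-anti-periodic problem for $\kappa x''+x'+Ax+\nabla G(x)=f$ in a separable Hilbert space, where $A$ is self-adjoint and $G$ is an even potential whose curvature lies between two constants $a<b$. We find a condition on the essential spectrum of $A$ which is necessary and sufficient for solvability for all such $G$ and all $f\in L^2$. When it holds, an even hemivariational term acting through a compact operator may be added. If this term is regular and the controls act compactly, optimal controls exist. When the condition fails, there is a smooth potential for which a whole ball of forcing terms admits no solution. For $x'+\nabla G(x)=f$ in infinite dimension, with curvature in $[-\lambda,\Lambda]$, the condition reads $\lambda\Lambda T^2\le\pi^2$. We also solve this last equation for every $T$ and every even $G$ whose gradient is pseudomonotone and uniformly continuous on bounded sets.

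**Keywords** Anti-periodic solution · Nonconvex potential · Essential spectrum · Hemivariational inequality · Pseudomonotonicity · Optimal control

**Mathematics Subject Classification** 34G20 · 34C25 · 47J20 · 49J27

## 1 Introduction

This paper concerns the existence theory of evolution equations and hemivariational inequalities with nonmonotone operators. Its model is the anti-periodic problem

$$x'(t)+\nabla G(x(t))=f(t),\qquad x(T)=-x(0), \tag{1.1}$$

in a Hilbert space. If $G$ is even, multiplication by $x'$ gives $\|x'\|_{L^2}\le\|f\|_{L^2}$, whatever the growth or the sign of $G$. In finite dimension this estimate alone yields a solution. The basic question is what else is needed in infinite dimension.

In [18], Okochi proved that nothing else is needed if $G$ is convex. Haraux [13], Aizicovici and Pavel [1], Chen [9], and Chen, Nieto and O'Regan [10] treated nonmonotone equations by fixed point and degree methods, which rest on compactness. Liu [16] and Chadli, Ansari and Yao [8] used generalized monotonicity in the topological sense.

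More recently, Liu, Migórski and Zeng [17] studied existence and optimal control for mixed equilibrium problems under generalized monotonicity of Karamardian's type. They proposed the equations of [9, 10, 16] and hemivariational inequalities as applications. All these works give sufficient conditions. They do not tell whether the a priori estimate by itself implies existence, nor how much monotonicity can be given up without compactness.

Our aim is to settle both points for potentials with prescribed curvature bounds $a<b$. Let $A$ be self-adjoint in a separable Hilbert space, $\kappa\in\mathbb R$ and $\omega=\pi/T$. We prove that $\kappa x''+x'+Ax+\nabla G(x)=f$ has an anti-periodic solution for every even $G$ with these bounds and every $f\in L^2$ if and only if

$$(s-\kappa j^2\omega^2+a)(s-\kappa j^2\omega^2+b)+j^2\omega^2\ge0\quad\text{for all } s\in\sigma_e(A)\text{ and all odd } j. \tag{C}$$

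Here $\sigma_e(A)$ is the essential spectrum. If (C) fails, even approximate solutions may fail to exist. In particular, Okochi's theorem becomes false in infinite dimension, for every $T$, once an arbitrarily small term $-\lambda x$ is added to the equation.

Condition (C) has the form of the circle criterion of control theory [19]. Imposed strictly and on the whole spectrum, it is a nonresonance condition of Dolph's type [2, 12], and the contraction principle applies. Our sufficiency proof combines the a priori estimate with the idea behind Browder's semicontractive mappings [7].

The main contribution is necessity. A rotating quadratic potential is first brought close to resonance. A small gradient perturbation then acts on the resonant mode as an arbitrary vector field, which need not be a gradient. We choose a field without approximate zeros, and we let two additional forced coordinates drive the rotation. The resulting potential is abstract, and we do not claim necessity within the smaller class of integral functionals.

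Section 2 contains the setting and three lemmas. In Sect. 3 we prove sufficiency (Theorem 3.1), necessity (Theorem 3.3) and the result for pseudomonotone gradients (Theorem 3.7). Section 4 treats optimal control, and Sect. 5 gives an example from viscoelasticity.

## 2 Preliminaries

Let $H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $A$ be a self-adjoint operator in $H$, possibly unbounded. Recall that $s\in\sigma_e(A)$ if and only if the spectral projection of every neighborhood of $s$ has infinite rank. Fix $T>0$, $\kappa\in\mathbb R$ and $a<b$, and put

$$\omega=\frac\pi T,\qquad m=\frac{a+b}2,\qquad r=\frac{b-a}2,\qquad q_j(s)=s-\kappa j^2\omega^2+ij\omega .$$

Then (C) says that $|q_j(s)+m|\ge r$ for all $s\in\sigma_e(A)$ and all odd $j$.

Let $\mathcal H=L^2(0,T;H)$, with inner product $(x,y)=T^{-1}\int_0^T\langle x,y\rangle\,dt$ and norm $\|\cdot\|$. We extend its elements by $x(t+T)=-x(t)$. They have Fourier series $x=\sum_{j\text{ odd}}\hat x_je^{ij\omega t}$, with coefficients in the complexification of $H$. Define

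$$Lx=\sum_{j\text{ odd}}q_j(A)\hat x_je^{ij\omega t},\qquad D(L)=\Big\{x\in\mathcal H:\ \hat x_j\in D(A),\ \sum_j|q_j(A)\hat x_j|^2<\infty\Big\}.$$

Thus $Lx=\kappa x''+x'+Ax$ with anti-periodic conditions. For real $\mu$ we have $|q_j(s)+\mu|\ge|j|\omega$. Hence $L+\mu$ has a bounded inverse $R_\mu$, and every $x\in D(L)$ belongs to $H^1(0,T;H)$ and satisfies $x(T)=-x(0)$. Parseval's identity and the formula $2x(t)=-\int_t^{t+T}x'$ give

$$\|x'\|\le\|(L+\mu)x\|,\qquad ((L+\mu)x,x')=\|x'\|^2,\qquad \max_t|x(t)|\le\tfrac T2\|x'\|. \tag{2.1}$$

**Definition 2.1** The class $\mathcal G(a,b)$ consists of all even $G\in C^1(H)$ such that $\nabla G-mI$ is Lipschitz with constant $r$.

By the Baillon–Haddad theorem [4], the Lipschitz condition is equivalent to convexity of both $G-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-G$. For $G\in C^2$ it means $aI\le D^2G\le bI$.

We denote Clarke's generalized directional derivative by $J^0$. It is jointly upper semicontinuous in its two arguments [11]. We use the following hypothesis.

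**(J)** $Y$ is a Banach space, $\Gamma:H\to Y$ is linear and compact, and $J:Y\to\mathbb R$ is even and Lipschitz on bounded sets.

For $f\in\mathcal H$ we consider the hemivariational inequality

$$\begin{cases}\text{Find } x\in D(L)\text{ and }\zeta\in\mathcal H\text{ such that } Lx+\nabla G(x)+\zeta=f,\\ \langle\zeta(t),h\rangle\le J^0(\Gamma x(t);\Gamma h)\quad\text{for a.e. } t\text{ and all } h\in H.\end{cases} \tag{2.2}$$

For $J=0$ it is the equation

$$Lx+\nabla G(x)=f. \tag{2.3}$$

**Definition 2.2** A mapping $F:H\to H$ is *pseudomonotone* if $\langle F(\xi),\eta-\xi\rangle\ge0$ implies $\langle F(\eta),\eta-\xi\rangle\ge0$.

This is Karamardian's notion, the basic case of [17, Definition 2.7(i)]. If $G\in C^1(H)$ has a pseudomonotone gradient, then $G$ has convex sublevel sets and

$$G(\eta)<G(\xi)\ \Longrightarrow\ \langle\nabla G(\xi),\eta-\xi\rangle<0 \tag{2.4}$$

(see [14]; both statements concern restrictions to lines). In particular, $G$ is weakly lower semicontinuous and its critical points are global minimizers.

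The first lemma is the classical argument of [9, 13].

**Lemma 2.3** *Let $P$ be an orthogonal projection of finite rank, $\Psi\in C^1(PH)$ be even, $\mu\in\mathbb R$ and $f\in\mathcal H$. Then $(L+\mu)x+\nabla\Psi(Px)=f$ has a solution with $\|x'\|\le\|f\|$.*

*Proof* On the space of continuous anti-periodic functions with values in $PH$, let $S(v)=PR_\mu(f-\nabla\Psi(v))$. By (2.1) and the Arzelà–Ascoli theorem, $S$ is continuous and compact. If $v=\theta S(v)$ with $\theta\in[0,1]$, then $x=\theta R_\mu(f-\nabla\Psi(v))$ satisfies $Px=v$ and

$$(L+\mu)x+\theta\nabla\Psi(Px)=\theta f.$$

Since $\Psi$ is even, $\int_0^T\langle\nabla\Psi(Px),x'\rangle\,dt=0$. Hence $\|x'\|\le\|f\|$ by (2.1), and $v$ is bounded independently of $\theta$. Schaefer's fixed point theorem completes the proof. $\square$

**Lemma 2.4** *Assume* (C). *Let $G\in\mathcal G(a,b)$ and $N=\nabla G-mI$. Let $P_n$ be orthogonal projections converging strongly to $I$, where $P_n=I$ is allowed. Suppose that*

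$$(L+m)x_n+P_nN(P_nx_n)=g_n,\qquad x_n\rightharpoonup x,\quad g_n\rightharpoonup g\quad\text{in }\mathcal H,$$

*and that for each $j$ the $j$-th Fourier coefficients of the $g_n$ form a relatively compact set. Then $x\in D(L)$ and $Lx+\nabla G(x)=g$.*

*Proof* Write $R_m=K_0+K_1$, where $K_1$ acts on the $j$-th Fourier coefficient as $k_j(A)$, with

$$k_j(s)=\frac1{q_j(s)+m}\Big(1-\frac{|q_j(s)+m|}r\Big)^+ .$$

The spectral theorem gives $\|K_0\|\le1/r$. Each $k_j$ is continuous, has compact support and, by (C), vanishes on $\sigma_e(A)$. So $k_j(A)$ is compact. Since $k_j=0$ for $|j|\omega\ge r$, the operator $K_1$ is compact.

The Fourier coefficients of $g_n$ converge strongly, and $R_m$ has norm at most $1/(|j|\omega)$ on the $j$-th mode. Hence $R_mg_n\to R_mg$.

The sequence $w_n=-P_nN(P_nx_n)$ is bounded, and we may assume that $w_n\rightharpoonup w$. Then

$$x_n=K_0w_n+h_n,\qquad h_n:=K_1w_n+R_mg_n\to h:=K_1w+R_mg .$$

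Thus $x=K_0w+h=R_m(w+g)$.

The mapping $M_n(v)=v+P_nN(P_n(K_0v+h_n))$ is the identity plus a nonexpansive mapping, so it is monotone. Moreover, $M_n(w_n)=0$, and $M_n(v)\to M(v):=v+N(K_0v+h)$ for each $v\in\mathcal H$. Therefore $(M(v),v-w)\ge0$ for all $v$. Taking $v=w+\theta v_0$ and letting $\theta\downarrow0$, we get $M(w)=0$. This means $w=-N(x)$, which proves the lemma. $\square$

Balls in infinite dimension admit Lipschitz self-mappings without approximate fixed points [5, 15], and even smooth Lipschitz ones [3]. We need bounds on higher derivatives as well, so we give a direct proof. It uses the classical idea of removing a zero along an infinitely long curve.

**Lemma 2.5** *Let $H_0$ be an infinite-dimensional separable Hilbert space. There is a $C^\infty$ mapping $V:H_0\to H_0$ with $\inf|V|>0$ such that $V-I$ has bounded support and is bounded together with each of its derivatives.*

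*Proof* We take $H_0=\mathbb Re\oplus L^2(\mathbb R)$ with $|e|=1$. Let $g_s(y)=(2/\pi)^{1/4}\exp(-(y-s)^2)$, so that $\langle g_s,g_{s'}\rangle=\exp(-(s-s')^2/2)$. Choose smooth nondecreasing functions $\alpha_1,\alpha_2$ as follows: $\alpha_1(s)=s$ for $s\le3$ and $\alpha_1$ is constant for $s\ge4$, while $\alpha_2=0$ for $s\le1$ and $\alpha_2=1$ for $s\ge2$. Put

$$\gamma(s)=\alpha_1(s)e+\alpha_2(s)g_s,\qquad s\in\mathbb R .$$

Each derivative of $\gamma$ of positive order is bounded, and $|\gamma'|\ge1$. If $0<\eta\le1$ and $s'\ge s+\eta$, then $|\gamma(s')-\gamma(s)|$ has a positive lower bound depending only on $\eta$. This follows from the first component when $s\le2$ and from the second when $s\ge2$.

Choose $\eta$ small and then $\delta\in(0,1)$ small. If $\operatorname{dist}(\xi,\gamma(\mathbb R))<\delta$, all parameters with $|\xi-\gamma(s)|\le\delta$ lie in an interval of length $\eta$. On that interval

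$$\frac{d^2}{ds^2}\,\frac12|\xi-\gamma(s)|^2=|\gamma'|^2-\langle\xi-\gamma,\gamma''\rangle\ge\frac12 .$$

So $\xi$ has a unique nearest point $\gamma(s(\xi))$, and $\nu=\xi-\gamma(s(\xi))$ is orthogonal to $\tau=\gamma'/|\gamma'|$. By the implicit function theorem, $s(\cdot)$ is smooth on this tube, with

$$\nabla s=\frac{\gamma'}{|\gamma'|^2-\langle\nu,\gamma''\rangle}.$$

By induction, each of its derivatives of positive order is bounded.

Let $\alpha_3$ be the mollification of $s^+$ by an even nonnegative kernel supported in $[-\frac12,\frac12]$, and put $w(s)=\gamma(s)+(\alpha_3(s)-s)e$. Let $\chi\in[0,1]$ be a smooth function of $|\nu|^2$, equal to $1$ for $|\nu|\le\delta/3$ and to $0$ for $|\nu|\ge2\delta/3$. Define

$$V(\xi)=\xi-\chi\,\big[2w(s)+\langle\nu,w(s)\rangle\,\tau(s)\big],\qquad s=s(\xi),$$

in the tube, and $V(\xi)=\xi$ outside it. Since $w(s)=0$ for $s\le-\frac12$ and $\gamma([-\frac12,\infty))$ is bounded, $V-I$ has the required support and bounds. It remains to bound $|V|$ from below.

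Outside the tube, $|V(\xi)|\ge\delta$ because $\gamma(0)=0$.

If $s\le1$, then $V=(s-2\chi\alpha_3(s))e+\nu$. Either $|\nu|\ge\delta/3$, or $\chi=1$ and $|V|\ge\inf_s(2\alpha_3(s)-s)>0$.

If $s\ge1$, then $w=\gamma$, $|\gamma|\ge1$ and $\langle\gamma,\tau\rangle\ge0$. With $\theta=1-2\chi$ and $\gamma^\perp=\gamma-\langle\gamma,\tau\rangle\tau$, we have the orthogonal decomposition

$$V=(\theta\gamma^\perp+\nu)+\big(\theta\langle\gamma,\tau\rangle-\chi\langle\nu,\gamma^\perp\rangle\big)\tau .$$

Suppose that $V\to0$ along a sequence of such points. Then

$$\theta\gamma^\perp+\nu\to0,\qquad \theta\big(\langle\gamma,\tau\rangle+\chi|\gamma^\perp|^2\big)\to0 .$$

If $\theta\to0$ along a subsequence, then $\nu\to0$ along it, so eventually $\theta=-1$, which is absurd. Hence $\langle\gamma,\tau\rangle\to0$ and $\chi|\gamma^\perp|^2\to0$. It follows that $\liminf|\gamma^\perp|\ge1$, $\chi\to0$ and $\theta\to1$. Then $\liminf|\nu|\ge1>\delta$, a contradiction. $\square$

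## 3 Existence and Nonexistence Theorems

We begin with the sufficiency of (C).

**Theorem 3.1** *Assume* (C) *and* (J), *and let $G\in\mathcal G(a,b)$. Then for every $f\in\mathcal H$ problem* (2.2) *has a solution with $\|x'\|\le\|f\|$.*

*Proof* Let $P_n$ be orthogonal projections of finite rank converging strongly to $I$. Let $\Theta_n$ be the mollification of $J\circ\Gamma$ on $P_nH$ by an even nonnegative kernel supported in the ball of radius $1/n$. Apply Lemma 2.3 with $\mu=m$ and $\Psi=G-\frac m2|\cdot|^2+\Theta_n$ on $P_nH$. We obtain $x_n$ such that

$$(L+m)x_n+P_nN(P_nx_n)=f-\zeta_n,\qquad \zeta_n=\nabla\Theta_n(P_nx_n),\qquad\|x_n'\|\le\|f\| .$$

By (2.1), the $x_n$ are uniformly bounded. Along a subsequence, $x_n\rightharpoonup x$ in $H^1(0,T;H)$. Then $\|x'\|\le\|f\|$, and $\Gamma P_nx_n(t)\to\Gamma x(t)$ for every $t$.

Fatou's lemma, applied to the difference quotients of $\Theta_n$, gives

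$$\langle\zeta_n(t),h\rangle\le\sup_{|\eta|\le1/n}J^0\big(\Gamma(P_nx_n(t)+\eta);\Gamma P_nh\big)\le\ell\,\|\Gamma P_nh\|_Y,\qquad h\in H, \tag{3.1}$$

with $\ell$ independent of $n$ and $t$. So we may assume that $\zeta_n\rightharpoonup\zeta$ in $\mathcal H$.

The real and imaginary parts of each Fourier coefficient of $\zeta_n$ also satisfy the last bound in (3.1). By the Hahn–Banach theorem they lie in $P_n\Gamma^*(\ell B_{Y^*})$, where $B_{Y^*}$ is the unit ball of $Y^*$. The union of these sets is relatively compact, since $\Gamma^*$ is compact and $P_n\to I$ strongly. Lemma 2.4 now gives $Lx+\nabla G(x)+\zeta=f$.

Finally, (3.1) and the upper semicontinuity of $J^0$ imply

$$\limsup_{n\to\infty}\langle\zeta_n(t),h\rangle\le J^0(\Gamma x(t);\Gamma h).$$

We integrate over measurable subsets of $(0,T)$ and use Fatou's lemma. This gives the inequality in (2.2) almost everywhere for each fixed $h$. Both sides are continuous in $h$ and $H$ is separable, so one null set serves for all $h$. $\square$

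**Remark 3.2** Condition (C) is void if $A$ has compact resolvent, which is the situation of the compactness methods. For $\kappa=0$ it also holds if $A+aI\ge0$, which is the convex situation of [18]. It puts no restriction on isolated eigenvalues of finite multiplicity.

We turn to the converse.

**Theorem 3.3** *Suppose that* (C) *fails. Then there are $\mu\in(a,b)$ and an odd $k>0$, with $\mu=m$ and $k=1$ if $\kappa=0$, such that the following holds. For every $\varepsilon_0>0$ there exist $G\in\mathcal G(a,b)\cap C^\infty(H)$, a forcing term $f_*(t)=e_1\cos k\omega t+e_2\sin k\omega t$ with $e_1,e_2\in H$, and $c>0$ such that*

(i) *$\nabla G(\xi)=\mu\xi$ outside a bounded set, and $|\nabla G(\xi)-\mu\xi|\le\varepsilon_0|\xi|$ for all $\xi\in H$;*

(ii) *$\|Lx+\nabla G(x)-f_*\|\ge c$ for all $x\in D(L)$.*

*Proof* **Step 1. Choice of one resonant harmonic.** For $s\in\sigma_e(A)$ put $d(\mu)=\min_{j\text{ odd}}|q_j(s)+\mu|$. Since (C) fails, we can fix $s$ with $d(m)<r$. The function $d$ is continuous.

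For distinct positive $j,j'$, the equality $|q_j(s)+\mu|=|q_{j'}(s)+\mu|$ holds for at most one real $\mu$. So we can choose $\mu$ with $|\mu-m|+d(\mu)<r$ for which the minimum is attained only at one pair $j=\pm k$, $k>0$. If $\kappa=0$, we take $\mu=m$ and $k=1$. Put

$$p_j=q_j(s)+\mu,\qquad p=p_k=\alpha+i\beta,\qquad\rho=|p|,\qquad\rho_1=\min_{j\ne\pm k}|p_j| .$$

Then $\beta=k\omega>0$, $\rho_1>\rho$ and $|\mu-m|+\rho<r$.

Let $L_0=\kappa\,d^2/dt^2+d/dt+s+\mu$, acting on anti-periodic functions with values in any Hilbert space. It satisfies $\|L_0x\|\ge\rho\|x\|$.

Let $H_0$ and $V$ be as in Lemma 2.5, and let $X=H_0\oplus iH_0$. For $W=\xi+i\eta\in X$ write $\overline W=\xi-i\eta$. Inner products and gradients refer to the underlying real Hilbert space. We expand $X$-valued functions in Fourier series with coefficients in $X$. Then $L_0$ multiplies the mode $e^{ij\omega t}$ by $p_j$.

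**Step 2. A linear estimate.** The operator $\mathcal L=e^{-ik\omega t}L_0e^{ik\omega t}$ acts on $T$-periodic $X$-valued functions and multiplies the mode $e^{2il\omega t}$ by $p_{k+2l}$. Let $\Pi$ be the orthogonal projection onto the functions of mean zero. We claim that

$$\|w\|\le C_1\|\mathcal Lw-p\,\Pi(\theta\overline w)\| \tag{3.2}$$

for all $w\in D(\mathcal L)$ of mean zero and all measurable $\theta:(0,T)\to[0,1]$, where $C_1$ depends only on $\rho$ and $\rho_1$.

Let $\|w\|=1$ and $h=\mathcal Lw-p\Pi(\theta\overline w)$. We may assume that $\|h\|\le\rho$. Write $w=w_1+w_2$, where $w_1$ is the mode $l=-k$. Then

$$\rho^2\|w_1\|^2+\rho_1^2\|w_2\|^2\le\|\mathcal Lw\|^2\le(\rho+\|h\|)^2,$$

and so $(\rho_1^2-\rho^2)\|w_2\|^2\le3\rho\|h\|$.

Next we project the definition of $h$ onto the mode $l=-k$. We write $\theta=(\theta-\frac12)+\frac12$ and note that $\overline{w_1}$ lies in the mode $l=k$. This gives

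$$\rho\|w_1\|\le\frac\rho2+\frac\rho2\|w_2\|+\|h\| .$$

Hence $1\le\|w_1\|+\|w_2\|\le\frac12+\frac32\|w_2\|+\|h\|/\rho$. Together with the bound on $w_2$, this bounds $\|h\|$ from below and proves (3.2).

**Step 3. The potential in the rotating frame.** We show that there is $C_0$ with the following property. For every sufficiently small $\varepsilon>0$ there exist $Q\in C^\infty(X)$, with bounded support and bounded derivatives of each order, and a smooth $\sigma:X\to[0,1]$ such that

$$|D^2Q(W)h+\sigma(W)\,p\,\overline h|\le C_0\varepsilon|h|\quad\text{for all }W,h\in X, \tag{3.3}$$

$$c_0:=\inf_{W\in X}|pW+\nabla Q(W)|>0. \tag{3.4}$$

The real-linear operator $W\mapsto(i\varepsilon-p)\overline W$ is symmetric. It is therefore the gradient of a quadratic form $Q_0$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$Q_1(\xi+i\eta)=\psi(|\eta|^2)\,\langle\eta,V(\xi)-\xi\rangle .$$

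Its support lies in some ball $\{|W|<R_0\}$.

For $\delta\in(0,\varepsilon]$ let $\sigma(W)=\sigma_0(\delta\log(|W|/R_0))$ and $\sigma(0)=1$. Here $\sigma_0$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$Q=\sigma Q_0+\varepsilon Q_1 .$$

Since $|W||\nabla\sigma|+|W|^2\|D^2\sigma\|=O(\delta)$, there is a constant $C$, independent of $\delta\le\varepsilon\le1$, such that

$$|\nabla(\sigma Q_0)-\sigma\nabla Q_0|\le C\delta|W|,\qquad\|D^2(\sigma Q_0)-\sigma D^2Q_0\|\le C\delta .$$

This proves (3.3). Now take $\varepsilon(1+\sup\|DV-I\|)\le\beta$. Then $|p-i\varepsilon|<\rho$, and we choose $\delta$ with $2C\delta\le\rho-|p-i\varepsilon|$.

Put $\Phi(W)=pW+\nabla Q(W)$. For $|W|\ge R_0$ we have

$$|\Phi(W)|\ge(\rho-|p-i\varepsilon|-C\delta)|W|\ge\tfrac12(\rho-|p-i\varepsilon|)R_0 .$$

For $|W|<R_0$ we have $\sigma=1$ and $pW+\nabla Q_0(W)=(\varepsilon-2\beta)\eta+i(2\alpha\eta+\varepsilon\xi)$. Consequently

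$$\operatorname{Re}\Phi=(\varepsilon-2\beta)\eta+\varepsilon\psi(|\eta|^2)(DV(\xi)-I)^*\eta,\qquad|\operatorname{Re}\Phi|\ge\beta|\eta|,$$

and

$$\operatorname{Im}\Phi=2\alpha\eta+\varepsilon V(\xi)\quad\text{if }|\eta|\le1 .$$

If $\Phi\to0$ along a sequence in this ball, then $\eta\to0$ and hence $V(\xi)\to0$. This contradicts Lemma 2.5, and (3.4) follows.

We fix $\varepsilon$ so small that, in addition,

$$C_0C_1\varepsilon\le\tfrac12,\qquad|\mu-m|+\rho+C_0\varepsilon<r. \tag{3.5}$$

**Step 4. The rotating problem has no approximate solutions.** We claim that there is $c_1>0$ such that

$$\big\|L_0U+e^{ik\omega t}\nabla Q(e^{-ik\omega t}U)\big\|\ge c_1 \tag{3.6}$$

for every $X$-valued $U\in D(L_0)$.

Write $e^{-ik\omega t}U=W_0+w$, with $W_0$ constant and $w$ of mean zero. The left side of (3.6) equals $\|g\|$, where $g=pW_0+\mathcal Lw+\nabla Q(W_0+w)$. By (3.3),

$$g=\Phi(W_0)+\mathcal Lw-p\theta\overline w+E,\qquad\theta(t)=\int_0^1\sigma(W_0+\tau w(t))\,d\tau,\qquad|E|\le C_0\varepsilon|w| .$$

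Applying $\Pi$ and (3.2), we get $\|w\|\le C_1(\|g\|+C_0\varepsilon\|w\|)$. So $\|w\|\le2C_1\|g\|$ by (3.5). Taking the mean of $g$, we obtain

$$c_0\le|\Phi(W_0)|\le\|g\|+(\rho+C_0\varepsilon)\|w\|\le(1+2rC_1)\|g\| .$$

This proves (3.6).

**Step 5. An even autonomous potential.** Let $Z=\mathbb C\times X$, regarded as a real Hilbert space. Choose a smooth $\psi_1$ with values in $[0,1]$, supported in $[\frac12,2]$, with $\psi_1(1)=1$. Put

$$\Psi(z,U)=\psi_1(|z|)\,Q\Big(\frac{\bar z}{|z|}U\Big),\qquad\Psi_R(z,U)=\Psi(z/R,U),\quad R\ge1,$$

with $\Psi(0,U)=0$. These functions are smooth and even and have bounded support. Let $M$ bound the first and second derivatives of $\Psi$. By (3.3),

$$\|D^2\Psi_R\|\le\rho+C_0\varepsilon+3M/R .$$

Moreover, $|\nabla\Psi_R|\le M$, and $\nabla\Psi_R=0$ where $|z|<R/2$. In view of (3.5), we can fix $R$ so large that

$$\|D^2\Psi_R\|\le r-|\mu-m|,\qquad|\nabla\Psi_R(z,U)|\le\varepsilon_0|(z,U)|,\qquad\frac{M(1+M)}{\rho R}\le\frac{c_1}2. \tag{3.7}$$

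Let $f_*(t)=(pRe^{ik\omega t},0)$. For a $Z$-valued $x=(z,U)\in D(L_0)$ put

$$\mathcal R(x)=\|L_0x+\nabla\Psi_R(x)-f_*\| .$$

Suppose that $\mathcal R(x)\le1$. The first component gives $\|L_0(z-Re^{ik\omega t})\|\le1+M$, so

$$\|z/R-e^{ik\omega t}\|\le\frac{1+M}{\rho R}.$$

The mapping $\nabla_U\Psi$ is $M$-Lipschitz, and $\nabla_U\Psi(e^{ik\omega t},U)=e^{ik\omega t}\nabla Q(e^{-ik\omega t}U)$. Hence the second component, together with (3.6) and (3.7), gives $\mathcal R(x)\ge c_1/2$.

Thus $\mathcal R(x)\ge\min\{1,c_1/2\}$ for all $x$. We also have $\mathcal R(x)\ge\rho\|x\|-M-\rho R$. These two bounds yield $c>0$ with

$$\mathcal R(x)\ge c\,(1+\|x\|)\quad\text{for all }x\in D(L_0). \tag{3.8}$$

**Step 6. Transfer to $H$.** Let $P$ be the spectral projection of $A$ for the interval $(s-c,s+c)$. Since $s\in\sigma_e(A)$, the space $PH$ is infinite-dimensional, and we identify it isometrically with $Z$. Define

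$$G(\xi)=\frac\mu2|\xi|^2+\Psi_R(P\xi),\qquad\xi\in H .$$

By (3.7), $G\in\mathcal G(a,b)$ and (i) holds. For $x\in D(L)$ we have $Px\in D(L_0)$ and

$$P\big(Lx+\nabla G(x)-f_*\big)=L_0Px+\nabla\Psi_R(Px)-f_*+(A-s)Px .$$

The last term has norm at most $c\|Px\|$. So (3.8) gives (ii). $\square$

Theorems 3.1 and 3.3 together give our main result.

**Theorem 3.4** *Let $A$ be self-adjoint in a separable Hilbert space, $T>0$, $\kappa\in\mathbb R$ and $a<b$. The following statements are equivalent:*

(i) *condition* (C) *holds;*

(ii) *problem* (2.2) *is solvable for all $G\in\mathcal G(a,b)$, all $\Gamma,J$ satisfying* (J), *and all $f\in\mathcal H$;*

(iii) *equation* (2.3) *is solvable for all $G\in\mathcal G(a,b)$ and all $f\in\mathcal H$;*

(iv) *for each $G\in\mathcal G(a,b)\cap C^\infty(H)$, equation* (2.3) *is solvable for a dense set of $f\in\mathcal H$.*

For $A=0$ and $\kappa=0$ we obtain the exact threshold for the model problem.

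**Corollary 3.5** *Let $\dim H=\infty$ and $\lambda,\Lambda>0$. Problem* (1.1) *is solvable for all $G\in\mathcal G(-\lambda,\Lambda)$ and all $f\in\mathcal H$ if and only if $\lambda\Lambda T^2\le\pi^2$.*

We can also determine which bounded self-adjoint perturbations preserve Okochi's theorem.

**Corollary 3.6** *Let $A$ be bounded and self-adjoint, and let $T>0$. The problem*

$$x'+Ax+\partial\varphi(x)\ni f,\qquad x(T)=-x(0),$$

*has a solution in $H^1(0,T;H)$ for every even, proper, convex, lower semicontinuous $\varphi$ and every $f\in\mathcal H$ if and only if $\sigma_e(A)\subset[0,\infty)$.*

*Proof* If some $s\in\sigma_e(A)$ is negative, then (C) fails for $\kappa=0$, $a=0$ and large $b$. Theorem 3.3 then gives a convex counterexample.

Conversely, let $\sigma_e(A)\subset[0,\infty)$. The Moreau envelope $\varphi_n(\xi)=\min_\eta\{\varphi(\eta)+\frac n2|\xi-\eta|^2\}$ belongs to $\mathcal G(0,n)$, and (C) holds for this class. Theorem 3.1 gives anti-periodic $x_n$ with $\|x_n'\|\le\|f\|$ and

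$$y_n:=f-x_n'-Ax_n=\nabla\varphi_n(x_n)\in\partial\varphi(x_n-y_n/n).$$

Along a subsequence, $x_n\rightharpoonup x$ in $H^1(0,T;H)$ and $y_n\rightharpoonup y=f-x'-Ax$ in $\mathcal H$. The negative part of $A$ is compact, so $\liminf(Ax_n,x_n)\ge(Ax,x)$. Since $(x_n',x_n)=(x',x)=0$, we get

$$\limsup_{n\to\infty}\,(y_n,x_n-y_n/n)\le(y,x).$$

The realization of $\partial\varphi$ in $\mathcal H$ is maximal monotone [6]. The last inequality shows that $(x,y)$ is monotonically related to its graph. Hence $y\in\partial\varphi(x)$ almost everywhere. $\square$

Our last existence theorem shows that pseudomonotonicity restores the solvability of (1.1) beyond the threshold of Corollary 3.5.

**Theorem 3.7** *Let $G\in C^1(H)$ be even. Assume that $\nabla G$ is pseudomonotone and uniformly continuous on bounded sets. Then* (1.1) *has a solution in $H^1(0,T;H)$ for every $T>0$ and every $f\in\mathcal H$.*

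*Proof* Let $P_n$ be as in the proof of Theorem 3.1. Lemma 2.3, with $A=0$ and $\kappa=0$, gives anti-periodic solutions of

$$x_n'+\tfrac1nx_n+P_n\nabla G(x_n)=P_nf,\qquad x_n(t)\in P_nH,\qquad\|x_n'\|\le\|f\|. \tag{3.9}$$

Here $(I-P_n)x_n=0$ because this function solves the homogeneous linear problem.

Both $x_n$ and $\nabla G(x_n)$ are uniformly bounded and equicontinuous. Along a subsequence, $x_n\rightharpoonup x$ in $H^1(0,T;H)$ and $\nabla G(x_n(t))\rightharpoonup w(t)$ for every $t$, with $w$ continuous. We may also assume that

$$G(x_n)\to g,\qquad\langle\nabla G(x_n),x_n-x\rangle\to d\qquad\text{uniformly on }[0,T].$$

Then $x$ is anti-periodic, $x'+w=f$, and $g\ge G(x)$ by weak lower semicontinuity. Testing (3.9) with $x_n$ gives $(\nabla G(x_n),x_n)\to(f,x)=(w,x)$. Hence $\int_0^Td\,dt=0$.

Consider the relatively open set $O=\{t\in[0,T]:g(t)>G(x(t))\}$.

Let $t\notin O$. We apply weak lower semicontinuity to the sequences $x_n(t)+\tau h$ and $x_n(t)+\tau(x_n(t)-x(t))$. By the uniform continuity of $\nabla G$, we obtain

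$$G(x(t)+\tau h)\le G(x(t))+\tau\langle w(t),h\rangle+o(\tau),\qquad0\le\tau d(t)+o(\tau)$$

as $\tau\to0$ from either side. Thus $w(t)=\nabla G(x(t))$ and $d(t)=0$.

Let $t\in O$. There is $\delta>0$ such that $G<G(x_n(t))$ on the closed ball of radius $\delta$ about $x(t)$, for all large $n$. By (2.4),

$$\langle\nabla G(x_n(t)),x_n(t)-x(t)\rangle\ge\delta\,|\nabla G(x_n(t))| .$$

So $d\ge0$ everywhere, and therefore $d\equiv0$. It follows that $\nabla G(x_n(t))\to0$ and $w(t)=0$ for $t\in O$. Since $(G(x_n))'=\langle\nabla G(x_n),x_n'\rangle$, dominated convergence shows that $g$ is constant on each component of $O$.

It remains to prove that $O$ is empty. We exclude two cases.

*Case (a):* $O$ is neither empty nor all of $[0,T]$. Then a component of $O$ has an endpoint $t_0\notin O$. By continuity, $\nabla G(x(t_0))=w(t_0)=0$, so $g(t_0)=G(x(t_0))=\min G$. Thus $g=\min G$ on this component, which contradicts $g>G(x)$ there.

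*Case (b):* $O=[0,T]$. Then $x'=f$, and $v_n=x_n-P_nx$ satisfies

$$v_n'+\tfrac1nx_n+P_n\nabla G(x_n)=0 .$$

For large $n$ we have $G(P_nx)<G(x_n)$ on $[0,T]$, so $\langle\nabla G(x_n),v_n\rangle\ge0$ by (2.4). Testing with $v_n$ gives $(x_n,v_n)\le0$. Hence $\|v_n\|^2\le-(P_nx,v_n)\to0$. So $x_n\to x$ in $\mathcal H$ and $g=G(x)$, a contradiction.

Therefore $w=\nabla G(x)$ on $[0,T]$, and $x$ solves (1.1). $\square$

**Remark 3.8** Let $\dim H=\infty$, $0<\lambda<\Lambda$ and $\lambda\Lambda T^2>\pi^2$. Theorem 3.3 with $\varepsilon_0=m/2$ gives an unsolvable problem (1.1) in which $\langle\nabla G(\xi),\xi\rangle\ge\frac m2|\xi|^2$, where $m=(\Lambda-\lambda)/2>0$. This potential is coercive and has a single critical point, and its unforced flow is globally exponentially stable. Thus these properties cannot replace pseudomonotonicity in Theorem 3.7. We do not know whether quasimonotonicity is enough.

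## 4 Existence Result for Optimal Control

Let $H_c$ be a separable Hilbert space, and let $\mathcal U\subset L^2(0,T;H_c)$ be nonempty, closed and convex. Let $B:H_c\to H$ be linear and compact. For $u\in\mathcal U$, denote by $Sol(u)$ the set of states $x$ solving (2.2) with $f+Bu$ in place of $f$.

Given a Banach space $\mathcal W$, a bounded linear operator $\Sigma:\mathcal H\to\mathcal W$, a target $\Upsilon\in\mathcal W$ and $\epsilon>0$, we consider a cost of the form used in [17]:

$$\min_{u\in\mathcal U,\ x\in Sol(u)}\ \|\Sigma x-\Upsilon\|_{\mathcal W}^2+\epsilon\|u\|^2. \tag{4.1}$$

**Theorem 4.1** *Assume* (C) *and* (J). *Let $G\in\mathcal G(a,b)$ and $f\in\mathcal H$, and let $J$ be regular in the sense of Clarke. Then* (4.1) *has an optimal pair.*

*Proof* By Theorem 3.1, $Sol(u)\ne\emptyset$ for all $u\in\mathcal U$. Let $x\in Sol(u)$, with multiplier $\zeta$. The function $J(\Gamma x)$ is absolutely continuous. By regularity, $J^0(\Gamma x;\pm\Gamma x')=\pm(J(\Gamma x))'$ almost everywhere, so $\langle\zeta,x'\rangle=(J(\Gamma x))'$. Since $G$ and $J$ are even, (2.1) gives

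$$\|x'\|\le\|f+Bu\|. \tag{4.2}$$

Let $(u_n,x_n)$ be a minimizing sequence, with multipliers $\zeta_n$. The controls are bounded because $\epsilon>0$. By (4.2), the states are bounded in $H^1(0,T;H)$. Hence $\langle\zeta_n(t),h\rangle\le\ell\|\Gamma h\|_Y$ for some constant $\ell$. Passing to a subsequence, we have $u_n\rightharpoonup u\in\mathcal U$, $x_n\rightharpoonup x$ in $H^1(0,T;H)$, and $\zeta_n\rightharpoonup\zeta$ in $\mathcal H$.

Since $B$ and $\Gamma^*$ are compact, for each $j$ the $j$-th Fourier coefficients of $f+Bu_n-\zeta_n$ form a relatively compact set. Lemma 2.4 with $P_n=I$ gives $Lx+\nabla G(x)+\zeta=f+Bu$. The inequality for $\zeta$ follows as in Theorem 3.1. Thus $x\in Sol(u)$. The cost is weakly lower semicontinuous, so $(u,x)$ is optimal. $\square$

Condition (C) cannot be weakened here. If it fails, take $J=0$, and take $G$, $f=f_*$ and $c$ from Theorem 3.3. Then $Sol(u)=\emptyset$ for every control with $\|Bu\|<c$.

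## 5 Example of a Hemivariational Inequality

We consider a quasistatic Kelvin–Voigt body with a nonconvex stored energy and a nonmonotone boundary law. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Its boundary is divided into a clamped part $\Delta_0$ of positive measure and a contact part $\Delta$. Let $e(v)$ be the symmetric gradient and

$$H=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Delta_0\},\qquad\langle v,w\rangle=\int_\Omega e(v):e(w)\,dy .$$

By Korn's inequality, $H$ is a Hilbert space.

Let $W$ be an even $C^1$ function on the symmetric matrices such that $W+\frac\lambda2|\cdot|^2$ and $\frac\Lambda2|\cdot|^2-W$ are convex, where $\lambda,\Lambda>0$. Let $j:\mathbb R^d\to\mathbb R$ be even and locally Lipschitz, with $|\eta^*|\le C(1+|\eta|)$ for all $\eta^*\in\partial j(\eta)$. Given $f\in\mathcal H$, the problem is

$$\begin{cases}\text{Find }x\in H^1(0,T;H)\text{ with }x(T)=-x(0)\text{ such that, for a.e. }t\text{ and all }v\in H,\\[2pt] \displaystyle\int_\Omega\big[e(x'(t))+DW(e(x(t)))\big]:e(v)\,dy+\int_\Delta j^0(x(t);v)\,dS\ge\langle f(t),v\rangle .\end{cases} \tag{5.1}$$

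The functional $G(v)=\int_\Omega W(e(v))\,dy$ belongs to $\mathcal G(-\lambda,\Lambda)$. Its gradient need not be monotone or compact, and $G$ need not be weakly lower semicontinuous.

The trace operator $\Gamma:H\to L^2(\Delta;\mathbb R^d)$ is compact. By [11, Theorem 2.7.5], the even functional $J(\phi)=\int_\Delta j(\phi)\,dS$ is Lipschitz on bounded sets and satisfies

$$J^0(\phi;\psi)\le\int_\Delta j^0(\phi;\psi)\,dS .$$

We apply Theorem 3.1 with $A=0$ and $\kappa=0$. If $\lambda\Lambda T^2\le\pi^2$, then (5.1) has a solution for every $f\in\mathcal H$, with no smallness or relaxed monotonicity condition on $j$.
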